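# Exponential Instability of Extended Block Time Marching for Hidden-Layer Concatenated Physics Informed Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the extended block time marching (ExBTM) scheme of Qian, Zhang and Dong, which trains a network on each time block and penalizes its deviation from all earlier snapshots. We prove that these memory terms make the scheme exponentially unstable in the worst case, even with exact integration and arbitrarily accurate global optimization. We treat the heat equation on the unit ball of $\mathbb R^d$ and the one-dimensional Burgers' equation with unit viscosity. The networks have a tanh first layer of width at least $2d+1$, arbitrary further layers with analytic activations, and bounded parameters apart from the first-layer biases and the output layer.

For every such architecture, every block size and every large number $l$ of blocks, we construct a small smooth solution that one network fits with loss $\epsilon^2$. The original block time marching scheme computes it with error at most $\epsilon$, whereas ExBTM has error at least $e^{cl}\epsilon$. On a fixed time interval, with time weights bounded by a suitable multiple of $l^{2/3}$, the amplification is at least $\exp(cl^{2/3})$. For the heat equation both exponents have the optimal order, under a gradient bound on the boundary. We also show that, with a bounded output layer, ExBTM freezes as the blocks are refined, for the wave and Klein–Gordon equations as well.

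*Keywords:* physics informed neural network; hidden-layer concatenation; block time marching; instability; lower bound

## 1. Introduction

Physics informed neural networks (PINNs) [1] approximate the solution of a partial differential equation (PDE) by minimizing its residuals over a class of networks. On long time intervals this minimization is difficult, so the interval is often split into blocks that are trained in succession. In block time marching (BTM) [2], the last snapshot of one block is the initial condition of the next. Krishnapriyan et al. [3] used a similar strategy. Mattey and Ghosh [4] also required the network to reproduce the solution computed on all earlier blocks. These and related decompositions are compared in [5].

Most of the available theory bounds the error by the loss that training has attained. Mishra and Molinaro [6] gave a general framework for such estimates, and De Ryck et al. [7] combined them with the existence of tanh networks with small loss. Zhang et al. [8] derived a posteriori estimates for sequential-in-time training and described a loss of accuracy caused by collapsing tangent spaces. Counterexamples of a different kind, in which a PINN overfits finitely many collocation points, are given in [9].

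Qian, Zhang and Dong [10] developed this theory for the hidden-layer concatenated networks of [11], in which every hidden node is connected to the output. To carry out the analysis they replaced BTM by ExBTM, whose loss on each block contains the mismatch with *every* earlier snapshot. For the heat equation they proved that networks with small loss exist [10, Theorem 3.2]. They also proved that the attained losses control the error, with a constant that grows exponentially in the number $l$ of blocks [10, Theorem 3.3].

The networks in the existence theorem are chosen with knowledge of the solution. The algorithm instead minimizes a loss built from its own earlier output. This raises a question:

- If one network fits the solution with loss $\epsilon^2$, and each block is optimized globally, is the error of ExBTM bounded by $\epsilon$ times a subexponential function of $l$?

We show that it is not, for every architecture in the class of Section 2.1 with at least $2d+1$ first-layer nodes. The heat equation is dissipative, and BTM remains accurate on the same data with the same networks. The instability therefore comes from the memory terms. To our knowledge, no lower bound of this kind was previously known for ExBTM.

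The mechanism is that the stored snapshots can outweigh the residual on the current block. The scheme then extrapolates its own history along the network, and the tail of a tanh node grows exponentially. The main difficulty is to control global minimizers over an arbitrary deep architecture. We use a dimension argument to find a point near which the networks satisfying the boundary condition form a manifold whose tangent vectors all vary slowly in time. The scheme linearizes there, and a determinant identity forces growth in some tangent direction.

Two ingredients are borrowed. Lemma 8.1 is a Bernstein inequality for analytic families in the sense of Fefferman and Narasimhan [12], proved with the ideal of Taylor coefficients as in Françoise and Yomdin [13]. Telescoping determinants of Gram matrices, used in Lemma 8.4, are familiar from recursive least squares [14].

Our contributions are (i) lower bounds on the worst-case amplification of ExBTM, with upper bounds of matching order for the heat equation, and (ii) a freezing theorem for all four equations of [10]. The latter shows that, for a fixed class with bounded output layer, refining the blocks can produce an error of order one.

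Section 2 defines the networks and the schemes. Sections 3 and 4 state the results for the heat and Burgers' equations. Section 5 proves the freezing theorem, Section 6 gives an explicit example, and Section 7 concludes. The appendix (Section 8) contains the auxiliary results and the remaining proofs.

## 2. Hidden-Layer Concatenated Networks and Block Time Marching

### 2.1. Networks

Fix $d\ge1$, $R>0$ and an architectural vector $(d+1,l_1,\dots,l_{L-1},1)$ with $L\ge3$. The nodes of the first hidden layer are

$$\tanh(\boldsymbol a\cdot\boldsymbol x+\omega t+b),\qquad \boldsymbol a\in[-R,R]^d,\quad|\omega|\le\Gamma,\quad b\in\mathbb R .$$

Each later hidden node applies a fixed real-analytic activation function to an affine function of the preceding layer, with weights and bias in $[-R,R]$. Examples are tanh, sine, Gaussian, swish and softplus. The output is a constant plus an arbitrary linear combination of all hidden nodes.

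We denote the set of outputs by $U_\Gamma$ and the number of parameters by $P$. For $\Gamma=R$, all hidden weights obey a single bound, as in [10, Definition 2.1]. Leaving $b$ free makes $U_\Gamma$ invariant under time translation, so a node can be centered anywhere in a long interval. Unless stated otherwise, constants depend only on $d$, $R$, the architecture and the activations.

### 2.2. Block Time Marching

Let $D\subset\mathbb R^d$ be a bounded domain, $T=l\Delta t$ and $t_i=i\Delta t$. Put $\Omega_i=D\times(t_{i-1},t_i)$ and $\Omega_{*i}=\partial D\times(t_{i-1},t_i)$. We write $w(t)=w(\cdot,t)$. The $L^2$ norms on $D$, $\Omega_i$ and $\Omega_{*i}$ are $\|\cdot\|$, $\|\cdot\|_{\Omega_i}$ and $\|\cdot\|_{\Omega_{*i}}$.

Let $\mathcal R_i(w)$ be the loss from the PDE and the boundary condition on block $i$. Both schemes produce networks $w_1,\dots,w_l$ and snapshots $y_0=u_{in}$, $y_j=w_j(t_j)$. Their losses are

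$$\text{ExBTM:}\quad J_i(w)=\sum_{j=0}^{i-1}\|w(t_j)-y_j\|^2+\mathcal R_i(w),\tag{1}$$

$$\text{BTM:}\quad J_i(w)=\|w(t_{i-1})-y_{i-1}\|^2+\mathcal R_i(w).\tag{2}$$

The infimum of $J_i$ need not be attained. We call $w_1,\dots,w_l\in U_\Gamma$ a *$\delta$-run* if $J_i(w_i)\le\inf_{U_\Gamma}J_i+\delta$ for every $i$. Its error against the solution $u$ is

$$\mathcal E=\max_{1\le i\le l}\|w_i(t_i)-u(t_i)\|.$$

We call $w^*\in U_\Gamma$ an *$\epsilon$-reference* for $u$ if

$$l\,\|w^*(0)-u_{in}\|^2+\sum_{i=1}^l\mathcal R_i(w^*)\le\epsilon^2,\qquad\max_{0\le t\le T}\|w^*(t)-u(t)\|\le\epsilon .\tag{3}$$

The first expression is the accumulated loss [10, Eq. (9)] when $w^*$ is used on every block.

## 3. ExBTM for the Heat Equation

### 3.1. Heat Equation

Let $D$ be the open unit ball and $\mathcal H=\partial_t-\Delta$. We consider

$$\mathcal Hu=f\ \text{ in }D\times(0,T),\qquad u(0)=u_{in},\qquad u=u_d\ \text{ on }\partial D\times(0,T).$$

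As in [10, Eq. (10)], the boundary norm is not squared:

$$\mathcal R_i(w)=\|\mathcal Hw-f\|_{\Omega_i}^2+\|w-u_d\|_{\Omega_{*i}} .$$

### 3.2. Error Analysis

The following results are proved in Section 8.2.

**Theorem 3.1.** *Let $l_1\ge2d+1$. There are constants $c_0,c_1>0$ with the following property. Suppose that $\Gamma$, $\Delta t$, $l$ and $\gamma\in(0,\Gamma]$ satisfy*

$$\gamma(1+\gamma^2)\Delta t^2\le c_0,\qquad\Lambda:=\gamma T(\gamma/\Gamma)^P\ge4 .\tag{4}$$

*Then there are $\epsilon>0$, $\delta\in(0,\epsilon^2]$ and a solution $u\in C^\infty(\overline D\times[0,T])$, with $u_d=0$ and $\|u\|_{C^2}\le1$, such that:*

*(a) $u$ has an $\epsilon$-reference in $U_\Gamma$;*

*(b) every $\delta$-run of BTM has $\mathcal E\le\epsilon$;*

*(c) every $\delta$-run of ExBTM has*

$$\mathcal E\ge\big(c_1l^{-1}e^{\Lambda/(2P)}-1\big)\epsilon .$$

*All these runs satisfy $|\nabla(w_i-u)|\le1$ on $\overline\Omega_i$.*

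The number $\gamma$ is at our disposal, so (4) does not restrict the block size.

**Corollary 3.2.** *Let $l_1\ge2d+1$. In each case below there is $c>0$, depending also on the fixed quantities, such that for all large $l$ Theorem 3.1 holds with the stated bound in (c).*

*(i) For fixed $\Gamma$ and $\Delta t$, one has $\mathcal E\ge e^{cl}\epsilon$, and also $\max_i\|w_i-u\|_{\Omega_i}\ge e^{cl}\epsilon$.*

*(ii) For fixed $T$ and $\Gamma=(c_0/2)^{1/3}(l/T)^{2/3}$, one has $\mathcal E\ge\exp(cl^{2/3})\epsilon$.*

The next theorem shows that both exponents have the correct order. Its gradient hypothesis plays the role of the constant $C_{\partial D_i}$ in [10, Theorem 3.3].

**Theorem 3.3.** *Let $u\in C^2(\overline D\times[0,T])$ be a solution with an $\epsilon$-reference in $U_\Gamma$. Consider a $\delta$-run of ExBTM with $\delta\le\epsilon^2$ and $|\nabla(w_i-u)|\le1$ on $\Omega_{*i}$ for all $i$. Then*

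$$\mathcal E\le e^{C(l+T)}\epsilon .$$

*If also $\Gamma(1+\Gamma^2)\Delta t^2\le c_0$, then, with $n=\lceil1/(\Gamma\Delta t)\rceil$,*

$$\mathcal E\le e^{C(\Gamma T+n(1+\Delta t))}\epsilon .$$

In case (ii) of the corollary, $n=O(l^{1/3})$. The worst-case amplification under these hypotheses is therefore $e^{\Theta(l)}$ in case (i) and $e^{\Theta(l^{2/3})}$ in case (ii).

**Remark 3.4.** Theorem 3.1 is consistent with [10, Theorem 3.3], which involves the losses actually attained. It shows that no sharpening of that estimate can give a subexponential bound in terms of the best available loss. It is a worst-case statement: $u$ depends on $l$, the errors are small compared with $u$, and the constants are not explicit.

## 4. ExBTM for the Burgers' Equation

Consider $u_t-u_{xx}+uu_x=f$ on $D=(-1,1)$ with Dirichlet data. The viscosity and interval length are those of the Burgers' experiment in [10]. The loss of [10] is

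$$\mathcal R_i(w)=\|\mathcal Hw+ww_x-f\|_{\Omega_i}^2+\sum_{\pm}\big(\rho_\pm^2+\rho_\pm\big),\qquad\rho_\pm=\|(w-u_d)(\pm1,\cdot)\|_{L^2(t_{i-1},t_i)} .$$

**Theorem 4.1.** *If $l_1\ge3$, then Theorem 3.1 and Corollary 3.2 hold for this equation and this loss.*

The proof is in Section 8.3.

## 5. Freezing under Block Refinement

We now fix the networks and let $l\to\infty$. The equation may be the heat, Burgers', wave or Klein–Gordon equation, on a bounded Lipschitz domain, with the corresponding loss of [10] and smooth data.

These losses share the form (1). For the hyperbolic equations the network has two outputs and the snapshots are compared in $H^1\times L^2$. In every case $\mathcal R_i$ is a sum of squared $L^2(\Omega_i)$ norms and of squared or unsquared $L^2(\Omega_{*i})$ norms. The residuals involve derivatives of order at most two.

**Theorem 5.1.** *Fix $T$, $\Gamma$, the data and $t_*\in(0,T)$. Run ExBTM over any set of networks whose components lie in $U_\Gamma$ and have output coefficients in $[-R,R]$. There is $C_*$, independent of $l$, such that every $\delta$-run with $\delta\le l^{-1/2}$ satisfies*

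$$\|w_l-w_i\|_{C^2(\overline D\times[0,T])}\le C_*l^{-1/4}\qquad\text{whenever }t_i\ge t_* .$$

*Proof.* The networks are uniformly bounded in $C^2(\overline D\times[0,T])$, so $\mathcal R_i(w)\le C_*l^{-1/2}$ for all of them. Let $\mathcal M_i=J_i-\mathcal R_i$ be the memory term. Since $y_{i-1}=w_{i-1}(t_{i-1})$, we have $\mathcal M_i(w_{i-1})=\mathcal M_{i-1}(w_{i-1})$. Using $w_{i-1}$ as a competitor on block $i$ gives

$$\mathcal M_i(w_i)\le\mathcal M_{i-1}(w_{i-1})+C_*l^{-1/2}.$$

As $\mathcal M_1(w_1)\le C_*$, it follows that $\mathcal M_i(w_i)\le C_*l^{1/2}$ for all $i$. Hence

$$\Delta t\sum_{j<i}\|(w_l-w_i)(t_j)\|^2\le2\Delta t\big(\mathcal M_l(w_l)+\mathcal M_i(w_i)\big)\le C_*l^{-1/2}.$$

This Riemann sum differs from $\|w_l-w_i\|^2_{L^2(D\times(0,t_i))}$ by $O(\Delta t)$. Lemma 8.1 with $E=D\times(0,t_*)$ completes the proof. ∎

Up to $O(l^{-1/4})$, the final network is thus determined before the scheme has seen most of the data. The next result shows that the resulting error can be of order one, however large the network is.

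**Corollary 5.2.** *Consider the heat equation with $T=1$ and any architecture, with all parameters restricted to $[-R,R]$, where $R\ge1$. There is a smooth solution with $0\le u\le e^{-R}$ and $u=0$ for $t\ge\frac12$, for which exact minimization in ExBTM gives $w_l(\cdot,1)\to\frac12$ uniformly as $l\to\infty$.*

*Proof.* Let $\phi=\frac12\big(1+\tanh(R(t-1))\big)$, which is a network. Let $u=\chi(t)\phi$, where $\chi$ is smooth, $0\le\chi\le1$, $\chi=1$ on $[0,\frac14]$ and $\chi=0$ on $[\frac12,1]$. Minimizers exist by compactness.

While $t_i\le\frac14$, induction gives $J_i(\phi)=0$, and so $J_i(w_i)=0$. Uniqueness for the heat equation and analyticity then give $w_i=\phi$. Theorem 5.1 with $t_*=\frac18$ yields $w_l\to\phi$. ∎

## 6. An Explicit Example

The mechanism of Theorem 3.1 can be computed exactly in a one-dimensional linear trial space. Let $\varphi$ be the normalized first Dirichlet eigenfunction, with eigenvalue $\lambda$. Take $f=0$, $u_d=0$ and $u_{in}=\varphi$, and use the trial functions $a\,e^{\beta t}\varphi$, where $\beta>0$ is fixed. Put

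$$r=e^{2\beta\Delta t},\qquad\mu=\frac{2(\beta+\lambda)^2\sinh^2(\beta\Delta t)}{\beta},\qquad G_i=\frac{r^i-1}{r-1},\qquad K_i=\frac{\mu r^i}{r-1}.$$

The normal equation of ExBTM is $(G_i+K_i)a_i=\sum_{j<i}r^ja_j$, with $a_0=1$. Therefore

$$\frac{\|y_{i+1}\|}{\|y_i\|}=\sqrt r\,\frac{G_{i+1}+K_i}{G_{i+1}+K_{i+1}}\longrightarrow\frac{r+\mu}{\sqrt r\,(1+\mu)} .$$

The limit exceeds one exactly when $\mu<\sqrt r$, which holds for all small $\Delta t$. The corresponding factor for BTM is $\sqrt r/(1+\mu r/(r-1))$.

For $d=1$, $\beta=1$ and $\Delta t=0.1$, the exact solution is multiplied by $0.78$ per block and the BTM solution by $0.47$. The ExBTM solution is asymptotically multiplied by $1.066$ per block, so it diverges like $e^{0.64t}$.

## 7. Concluding Remarks

For the heat and Burgers' equations and the network classes considered here, an exponential factor in the number of blocks cannot be removed from an a priori estimate for ExBTM. It is caused by the memory terms that were introduced to make the scheme analyzable. Our results concern many blocks, so they do not conflict with the five-block experiments of [10].

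Three questions remain open. We have not proved the exponential lower bound for the wave or Klein–Gordon equations, nor for unbounded hidden weights. On a fixed time interval, we also do not know whether time weights larger than those of Corollary 3.2(ii) can raise the exponent from $l^{2/3}$ toward $l$.

## 8. Appendix: Auxiliary Results and Proofs of Main Theorems

### 8.1. Some Auxiliary Results

Let $V_m(\gamma)$ be the closure of the set of sums of $m$ elements of $U_\gamma$, under locally uniform convergence of all derivatives on $\mathbb R^{d+1}$. It is invariant under scalar multiplication and time translation. The dilation $v\mapsto v(\boldsymbol x,st)$, $s>0$, maps $V_m(\gamma)$ onto $V_m(s\gamma)$.

In the first layer we replace $b$ by $\tau=\tanh b$, using

$$\tanh(z+b)=\frac{\tanh z+\tau}{1+\tau\tanh z}.$$

Allowing $\tau=\pm1$ does not change the closures. The hidden parameters then range over a compact box, near which the hidden nodes are real-analytic jointly in the parameters and the input.

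We use two published results.

**(F1)** *Division with bounds* [15, Chapter II, Section D]. Let $a_1,\dots,a_N$ be holomorphic on a neighborhood $Z'$ of $\zeta_0$. There are a neighborhood $Z''$ of $\zeta_0$ and a constant $C$ with the following property. If $\psi$ is bounded and holomorphic on $Z'$, and its germ at $\zeta_0$ lies in the ideal generated by the $a_j$, then $\psi=\sum h_ja_j$ on $Z''$ with $\sup|h_j|\le C\sup_{Z'}|\psi|$.

**(F2)** *Globally subanalytic sets* [16]. This class contains the semialgebraic sets and the graphs of functions on compact boxes that are analytic near the box. It is closed under products, Boolean operations, projections and closure. Maps with such graphs do not raise dimension, and $\dim(\overline Y\setminus Y)<\dim Y$ for nonempty $Y$. Finitely many such sets can be simultaneously partitioned into finitely many globally subanalytic embedded $C^1$ manifolds. Finally, $\dim Y$ is the maximum of the local dimensions $\dim_yY$.

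Let $\Pi v$ denote the vector of derivatives of $v$ of order at most $p$ at the origin.

**Lemma 8.1.** *There is $p$ such that the following holds for every $\gamma>0$. The elements of $V_6(\gamma)$ are real-analytic. For every closed cube $Q$, nonempty bounded open set $E\subset\mathbb R^{d+1}$ and integer $s\ge0$, there is $C'=C'(\gamma,Q,E,s)$ with*

$$\|v\|_{C^s(Q)}\le C'\|v\|_{L^2(E)},\qquad\|v\|_{C^s(Q)}\le C'|\Pi v|\qquad(v\in V_6(\gamma)).$$

*Proof.* Dilation acts on $\Pi v$ by an invertible diagonal matrix, so we may take $\gamma=1$. We may also assume that $Q$ is centered at the origin and contains $E$.

Let $F(\zeta,z)$ be a sum of six networks evaluated at $z=(\boldsymbol x,t)$. Here $\zeta$ collects the hidden parameters and the output coefficients. Restrict the latter to $[-1,1]$, so that $\zeta$ ranges over a compact box $Z$. Then $F$ is bounded and holomorphic on a product $\widetilde Z\times\widetilde Q$ of convex complex neighborhoods of $Z$ and $Q$.

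Fix $\zeta_0\in Z$. Let $I$ be the ideal of germs at $\zeta_0$ generated by all the functions $a_\alpha=\partial_z^\alpha F(\cdot,0)$. The ring of germs is Noetherian, so finitely many $a_\alpha$ generate $I$. Let $\mathfrak m$ be the maximal ideal.

For each $k$, the map $z\mapsto F(\cdot,z)\bmod(I+\mathfrak m^k)$ is holomorphic on $\widetilde Q$, with values in a finite-dimensional space. All its derivatives vanish at $0$, so it vanishes identically. By Krull's intersection theorem, $F(\cdot,z)\in I$ for every $z\in\widetilde Q$. Apply (F1), cover $Z$ by finitely many neighborhoods, and use homogeneity in the output coefficients. We obtain $p=p(Q)$ with

$$\sup_{\widetilde Q}|v|\le C'|\Pi v|\tag{5}$$

for all sums $v$ of six networks.

By (5) and Montel's theorem, the sums with $|\Pi v|=1$ form a normal family. Its limit points are nonzero holomorphic functions, so they cannot vanish on $E$. Thus $|\Pi v|\le C'\|v\|_{L^2(E)}$. Together with (5) and Cauchy's estimates, this proves the first inequality and the analyticity of limits.

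Now fix $p=p(Q_0)$ for the centered unit cube $Q_0$. The second inequality follows from (5) for $Q_0$ and the first inequality with $E$ the interior of $Q_0$. Both inequalities pass to the closure. ∎

From now on $|v|=|\Pi v|$. In $V_1(\gamma)$ and $V_2(\gamma)$, a sequence converges if and only if its image under $\Pi$ converges. Bounded sequences have convergent subsequences.

**Lemma 8.2.** *There are $c_0,C_1>0$ with the following property. Suppose that $\gamma(1+\gamma^2)\Delta t^2\le c_0$, and put $h=\gamma\Delta t$ and $n=\lceil1/h\rceil$. Then $h\le1$ and $C_1h\le1$. For $v\in V_2(\gamma)$, $m\ge0$ and $t\in[t_m,t_{m+n+1}]$,*

$$\|v(t)\|^2\le C_1h\sum_{j=m}^{m+n}\|v(t_j)\|^2,\qquad\Delta t\,\|\mathcal Hv(t)\|^2\le\frac13\sum_{j=m}^{m+n}\|v(t_j)\|^2 .\tag{6}$$

*Proof.* Since $2h^2\le\gamma(1+\gamma^2)\Delta t^2\le c_0$, we can make $h$ as small as needed by choosing $c_0$ small. In particular $(n+1)h\le3$.

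The function $\tilde v(\boldsymbol x,s)=v(\boldsymbol x,t_m+s/\gamma)$ belongs to $V_2(1)$. Let $N=\|\tilde v\|_{C^2(\overline D\times[0,3])}$. Lemma 8.1 and the error bound for a Riemann sum give

$$N^2\le C\int_0^1\|\tilde v(s)\|^2ds\le Ch\sum_{j=0}^{n-1}\|\tilde v(jh)\|^2+ChN^2 .$$

For small $h$ the last term is absorbed. Consequently

$$\|v(t)\|^2+\|\Delta v(t)\|^2+\gamma^{-2}\|\partial_tv(t)\|^2\le C_1h\sum_{j=m}^{m+n}\|v(t_j)\|^2 .$$

Finally, $\|\mathcal Hv\|^2\le(1+\gamma^2)(\|\Delta v\|^2+\gamma^{-2}\|\partial_tv\|^2)$. It suffices to require also $C_1c_0\le\frac13$. ∎

Let $\mathcal F_\gamma=\{v\in V_1(\gamma):v=0\text{ on }\partial D\times\mathbb R\}$. The next lemma finds a smooth point of $\mathcal F_\Gamma$ whose tangent space lies in the slower class $V_2(\gamma)$.

**Lemma 8.3.** *Let $l_1\ge2d+1$, $0<\gamma\le\Gamma$ and $\Lambda=\gamma T(\gamma/\Gamma)^P$. There are $S\in[\Lambda/\gamma,T]$, $u^*\in\mathcal F_\gamma$ and a linear space $\mathcal T\subset V_2(\gamma)$ with $u^*\in\mathcal T$ and $\dim\mathcal T\le P$, such that*

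$$\|u^*(S)\|>\tfrac12e^{\Lambda}\max_{0\le t\le S/2}\|u^*(t)\|.\tag{7}$$

*Moreover, for every sequence $\eta_k\downarrow0$, the space $\mathcal T$ is exactly the set of limits of sequences $(w_k-u^*)/\eta_k$ with $w_k\in\mathcal F_\Gamma$.*

*Proof.* **Dimension.** Put $Y_\gamma=\Pi\mathcal F_\gamma$ and $\rho(v)=\int_{\partial D\times(0,1)}v^2$. On networks, $\Pi$ and $\rho$ are polynomial in the output coefficients, with coefficients analytic in the hidden parameters. By (F2) and Lemma 8.1, the set $\{(\Pi v,\rho(v)):v\in V_1(\gamma)\}$ is the closure of a globally subanalytic set of dimension at most $P$. By analyticity in $t$, its slice $\rho=0$ is $Y_\gamma$. Hence $Y_\gamma$ is globally subanalytic and $\dim Y_\gamma\le P$.

Let $O_S$ be the open set of functions satisfying (7), with $\Lambda$ kept fixed. For $\gamma'S\ge\Lambda$ define

$$N(\gamma',S)=\max\{\dim_{\Pi v}Y_{\gamma'}:v\in\mathcal F_{\gamma'}\cap O_S\}.$$

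To see that this set is nonempty, note that

$$\tfrac12e^{-2b}\big(1+\tanh(\boldsymbol a\cdot\boldsymbol x+\gamma't+b)\big)\to e^{2\boldsymbol a\cdot\boldsymbol x+2\gamma't}\qquad(b\to-\infty).$$

Use the $2d+1$ first-layer nodes with $\boldsymbol a=0$ and $\boldsymbol a=\pm\alpha\boldsymbol e_j$, which are connected directly to the output. Second differences with $\alpha\to0$ show that $e^{2\gamma't}(1-|\boldsymbol x|^2)\in\mathcal F_{\gamma'}$. This function and its positive multiples lie in $O_S$. Thus $1\le N\le P$.

**Choice of scale.** Dilation maps $\mathcal F_{\gamma'}\cap O_S$ onto $\mathcal F_{s\gamma'}\cap O_{S/s}$, and acts linearly and invertibly on $\Pi v$. So $N$ depends only on the product $\gamma'S$. It is nondecreasing in this product, because $Y_{\gamma'}$ increases with $\gamma'$.

Let $\kappa=\Gamma/\gamma$. Among the $P+1$ values of $N$ at $\Lambda,\Lambda\kappa,\dots,\Lambda\kappa^P$, two consecutive ones agree, say at $\Lambda\kappa^j$ and $\Lambda\kappa^{j+1}$. Then $S=\Lambda\kappa^j/\gamma$ lies in $[\Lambda/\gamma,T]$, and

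$$N(\gamma,S)=N(\Gamma,S)=:q .$$

**A smooth point.** Choose $v\in\mathcal F_\gamma\cap O_S$ with $\dim_{\Pi v}Y_\gamma=q$. Take an open ball $B$ about $\Pi v$ so small that $Y_\Gamma\cap B\subset\Pi(\mathcal F_\Gamma\cap O_S)$. The sets $Y_\gamma\cap B\subset Y_\Gamma\cap B$ both have dimension $q$.

Partition them simultaneously as in (F2), and let $M\subset Y_\gamma\cap B$ be a piece of dimension $q$. The closures of the other pieces of $Y_\Gamma\cap B$ meet $M$ in sets of dimension less than $q$. Choose $\Pi u^*\in M$ outside these closures. Near this point, $Y_\gamma=Y_\Gamma=M$, and $u^*$ satisfies (7).

**The tangent space.** Each tangent vector of $M$ at $\Pi u^*$ is the velocity of a $C^1$ curve $\Pi w_\eta$, with $w_\eta\in\mathcal F_\gamma$ and $w_0=u^*$. By Lemma 8.1, $(w_\eta-u^*)/\eta$ converges in $V_2(\gamma)$. Let $\mathcal T$ be the set of these limits.

If $v_1,v_2,v_3\in\mathcal T$ and $\Pi v_1+\Pi v_2=\Pi v_3$, then $v_1+v_2-v_3\in V_6(\gamma)$ vanishes by Lemma 8.1. Scalar multiples are treated in the same way. So $\mathcal T$ is a linear space that $\Pi$ maps isomorphically onto the tangent space of $M$.

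Conversely, let $v$ be a limit as in the statement. Then $\Pi v$ is tangent to $M$, so $\Pi v=\Pi v'$ for some $v'\in\mathcal T$. Lemma 8.1 gives $v=v'$. Finally $u^*\in\mathcal T$, since $(1+\eta)u^*\in\mathcal F_\Gamma$. ∎

**Lemma 8.4.** *Let $g_0,\dots,g_l$ and $K_{n+1},\dots,K_l$ be positive semidefinite $q\times q$ matrices, and let $G_i=\sum_{j<i}g_j$. Assume that $G_{n+1}$ is positive definite and that $K_i\le\frac13G_i$ for $n<i\le l$. Given $v_0\in\mathbb R^q$, define*

$$v_1=\dots=v_n=v_0,\qquad(G_i+K_i)v_i=\sum_{j<i}g_jv_j\quad(n<i\le l).\tag{8}$$

*Then there is $v_0$ with $v_0^TG_{n+1}v_0=1$ and*

$$\sum_{j=0}^lv_j^Tg_jv_j\ge\mathcal D^{1/(2q)},\qquad\mathcal D=\frac{\det G_{l+1}}{\det G_{n+1}} .$$

*Proof.* Put $\xi_i=\sum_{j<i}g_jv_j$. Then $\xi_{n+1}=G_{n+1}v_0$ and

$$\xi_{i+1}=(G_{i+1}+K_i)(G_i+K_i)^{-1}\xi_i .$$

We have $(G_i+K_i)^{-1}\ge\frac34G_i^{-1}$, and $1+\frac34x\ge(1+x)^{3/4}$ for $x\ge0$. Hence

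$$\frac{\det(G_{i+1}+K_i)}{\det(G_i+K_i)}=\det\big(I+g_i^{1/2}(G_i+K_i)^{-1}g_i^{1/2}\big)\ge\Big(\frac{\det G_{i+1}}{\det G_i}\Big)^{3/4}.$$

The linear map $G_{n+1}^{1/2}v_0\mapsto G_{l+1}^{-1/2}\xi_{l+1}$ therefore has determinant at least $\mathcal D^{3/4}\mathcal D^{-1/2}=\mathcal D^{1/4}$. It maps some unit vector to a vector of length at least $\mathcal D^{1/(4q)}$. By the Cauchy–Schwarz inequality,

$$|G_{l+1}^{-1/2}\xi_{l+1}|=\max_{v^TG_{l+1}v=1}\sum_{j=0}^lv^Tg_jv_j\le\Big(\sum_{j=0}^lv_j^Tg_jv_j\Big)^{1/2}.$$

This proves the lemma. ∎

### 8.2. Proofs of the Results from Section 3: Heat Equation

The first Dirichlet eigenvalue of the unit ball is at least $\pi^2/4>\frac12$. So every smooth $v$ vanishing on the lateral boundary satisfies

$$\frac d{dt}\|v\|^2\le\|\mathcal Hv\|^2+\|v\|^2-2\|\nabla v\|^2\le\|\mathcal Hv\|^2 .\tag{9}$$

**Proof of Theorem 3.1.** Take $c_0,C_1,h,n$ from Lemma 8.2 and $S,u^*,\mathcal T$ from Lemma 8.3. Since $(n+1)h\le3$ and $lh\ge\Lambda\ge4$, we have $l>n+1$. Also $t_n\le2/\gamma\le S/2$. The elements of $\mathcal T$ vanish on the lateral boundary.

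**Step 1: the two schemes on $\mathcal T$.** Define quadratic forms on $\mathcal T$ by

$$g_j(v)=\|v(t_j)\|^2,\qquad K_i(v)=\|\mathcal Hv\|^2_{\Omega_i},\qquad G_i=\sum_{j<i}g_j .$$

By (6) and analyticity, $G_{n+1}$ is positive definite. Taking $m=i-n-1$ in (6) gives $K_i\le\frac13G_i$ for $i>n$. Taking $m=0$ gives $K_i\le\frac13G_{n+1}$ for $i\le n$. By (7) and (6),

$$G_{n+1}(u^*)\le4(n+1)e^{-2\Lambda}\|u^*(S)\|^2\le12C_1e^{-2\Lambda}G_{l+1}(u^*).$$

As $G_{l+1}\ge G_{n+1}$, it follows that $\mathcal D\ge\max\{1,e^{2\Lambda}/(12C_1)\}$. Lemma 8.4 provides $v_0\in\mathcal T$ with $G_{n+1}(v_0)=1$ such that the sequence (8) satisfies

$$\max_{0\le j\le l}\|v_j(t_j)\|\ge X:=\frac{(12C_1)^{-1/(4P)}e^{\Lambda/(2P)}}{\sqrt{l+1}} .\tag{10}$$

The normalization and (6) also give

$$\|v_0(t)\|\le1\quad(0\le t\le t_n),\qquad\sum_{i\le n}K_i(v_0)\le n/3 .\tag{11}$$

Now apply both schemes with the trial space $\mathcal T$, initial value $v_0(0)$, zero boundary data and source $\mathbf 1_{t\le t_n}\mathcal Hv_0$. Each block has a unique minimizer, because $g_{i-1}+K_i$ is positive definite by (9) and analyticity. Both schemes return $v_0$ on the first $n$ blocks, where it has zero loss.

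On later blocks, the normal equations of ExBTM are (8), so ExBTM returns $v_i$. BTM returns $v_i^B$ for which $(v_i^B(t_{i-1}),\mathcal Hv_i^B)$ is an orthogonal projection of $(v_{i-1}^B(t_{i-1}),0)$. By (9),

$$\|v_i^B(t_i)\|^2\le\|v_i^B(t_{i-1})\|^2+\|\mathcal Hv_i^B\|^2_{\Omega_i}\le\|v_{i-1}^B(t_{i-1})\|^2 .$$

Hence $\|v_i^B(t_i)\|\le1$ for all $i$.

**Step 2: the data.** Let $\chi_k(t)$ be smooth with values in $[0,1]$, equal to $1$ for $t\le t_n$ and to $0$ for $t\ge t_n+1/k$. Let $z_k$ solve

$$\mathcal Hz_k=\chi_k\mathcal Hv_0,\qquad z_k(0)=v_0(0),\qquad z_k=0\text{ on }\partial D .$$

The difference $z_k-v_0$ has zero initial and boundary data and a smooth source vanishing near $t=0$. So $z_k$ is smooth on $\overline D\times[0,T]$. By (9) and (11), $\max_t\|z_k(t)\|\le1+o(1)$. Put

$$\eta_k=1/k,\qquad u^{(k)}=A_k(u^*+\eta_kz_k),\qquad\delta_k=(A_k\eta_k)^2/k .$$

We choose $A_k>0$ so small that the following two conditions hold.

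1. $A_k(1+\|z_k\|_{C^2})^2\le1/k$. In particular $u^{(k)}\to0$ in $C^2$.
2. If $w\in V_1(\Gamma)$, $|w-u^*|\le1$ and $\|w\|_{\Omega_{*i}}\le A_k$ for some $i\le l$, then $|w-w'|\le\eta_k^2$ for some $w'\in\mathcal F_\Gamma$.

The second condition can be met by compactness. Indeed, an element of $V_1(\Gamma)$ that vanishes on $\Omega_{*i}$ belongs to $\mathcal F_\Gamma$, by analyticity in $t$. The data of the PDE are those of $u^{(k)}$.

**Step 3: convergence of the runs.** For each $k$ take any $\delta_k$-run of ExBTM, and write

$$w_i=A_k(u^*+\eta_kv_{i,k}),\qquad v_{i,k}\in V_2(\Gamma),\qquad v_{0,k}:=v_0 .$$

We claim that $v_{i,k}\to v_i$ for every $i$. Assume this for all indices below $i$. For $w=A_k(u^*+\eta_kv)$,

$$\frac{J_i(w)}{(A_k\eta_k)^2}=\sum_{j<i}\|v(t_j)-v_{j,k}(t_j)\|^2+\|\mathcal Hv-\chi_k\mathcal Hv_0\|^2_{\Omega_i}+\frac{\|v\|_{\Omega_{*i}}}{A_k\eta_k}.\tag{12}$$

By continuity, the infimum of $J_i$ over $U_\Gamma$ equals its infimum over $V_1(\Gamma)$. So $v=0$ is a competitor, and (12) is bounded at $v=v_{i,k}$ uniformly in $k$.

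The expression $\|v(t_{i-1})\|+\|\mathcal Hv\|_{\Omega_i}+\|v\|_{\Omega_{*i}}$ vanishes on $V_2(\Gamma)$ only at $v=0$, by (9) and analyticity. It is therefore bounded below on the compact set $\{v\in V_2(\Gamma):|v|=1\}$. Hence $v_{i,k}$ is bounded. Let $\bar v$ be the limit of a subsequence.

The last term of (12) gives $\|u^*+\eta_kv_{i,k}\|_{\Omega_{*i}}=O(A_k\eta_k^2)$. For large $k$, condition 2 provides $w_k'\in\mathcal F_\Gamma$ with

$$|(w_k'-u^*)/\eta_k-v_{i,k}|\le\eta_k .$$

By Lemma 8.3, $\bar v\in\mathcal T$.

Conversely, each $v'\in\mathcal T$ is a limit of $(w_k''-u^*)/\eta_k$ with $w_k''\in\mathcal F_\Gamma$. The competitors $A_kw_k''$ have zero boundary loss. Compare $w_i$ with them, drop the nonnegative boundary term of $w_i$, and let $k\to\infty$ in (12). This shows that $\bar v$ minimizes the loss of Step 1 over $\mathcal T$. So $\bar v=v_i$, and the whole sequence converges.

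The argument used only the last snapshot for the boundedness of $v_{i,k}$. It therefore applies to BTM as well, with limit $v_i^B$.

**Step 4: conclusion.** Set $\epsilon_k=3\sqrt l\,A_k\eta_k$. By (11), the first expression in (3), evaluated at $A_ku^*$, is at most

$$(A_k\eta_k)^2\big(l+n/3+o(1)\big)<\epsilon_k^2 .$$

Also $\max_t\|A_ku^*(t)-u^{(k)}(t)\|\le(1+o(1))A_k\eta_k<\epsilon_k$. Approximating $A_ku^*$ by a network proves (a).

For a run we have $w_i-u^{(k)}=A_k\eta_k(v_{i,k}-z_k)$. Thus BTM has $\mathcal E\le(2+o(1))A_k\eta_k$, which proves (b). By (10), ExBTM has

$$\mathcal E\ge(X-1-o(1))A_k\eta_k .$$

(If the maximum in (10) occurs at $j=0$, then $X\le1$ and this is trivial.) Since $3\sqrt{l(l+1)}\le5l$, we obtain (c) with $c_1=\frac15(12C_1)^{-1/(4P)}$. Finally, $w_i-u^{(k)}\to0$ in $C^1$.

Step 3 holds for every choice of runs. These estimates therefore hold for all $\delta_k$-runs once $k$ is large, since otherwise we could select a sequence of runs violating them. Fix such a $k$. ∎

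**Proof of Corollary 3.2.** In case (i), fix $\gamma\le\Gamma$ satisfying the first inequality in (4). Then $\Lambda$ is a positive multiple of $l$, which gives the bound on $\mathcal E$. By Lemma 8.1 and translation invariance, $\|v_i\|_{\Omega_i}\ge c'\|v_i(t_i)\|$, with $c'>0$ independent of $i$ and $l$. Since $\|z_k\|_{\Omega_i}\le2\sqrt{\Delta t}$ for large $k$, Step 4 also gives the space-time bound.

In case (ii), $\Gamma\ge1$ for large $l$, so $\Gamma(1+\Gamma^2)\Delta t^2\le2\Gamma^3\Delta t^2=c_0$. Take $\gamma=\Gamma$. Then $\Lambda=(c_0T/2)^{1/3}l^{2/3}$. ∎

**Proof of Theorem 3.3.** Let $w^*$ be the $\epsilon$-reference, and put

$$X_i=2\epsilon^2+\sum_{j<i}\|y_j-w^*(t_j)\|^2 .$$

Then $X_1\le3\epsilon^2$, $\mathcal E^2\le2X_{l+1}$, and $J_i(w_i)\le J_i(w^*)+\delta\le X_i$.

For $e_i=w_i-u$, integration by parts and the gradient hypothesis give

$$\frac d{dt}\|e_i\|^2\le\|e_i\|^2+\|\mathcal He_i\|^2+2\int_{\partial D}|e_i| .$$

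By Grönwall's inequality,

$$\|e_i(t_i)\|^2\le Ce^{2\Delta t}\big(\|y_{i-1}-u(t_{i-1})\|^2+J_i(w_i)\big)\le Ce^{2\Delta t}X_i .$$

Hence $X_{i+1}\le e^{C(1+\Delta t)}X_i$, which proves the first bound.

For the second bound, use this recursion only for $i\le n$. For $i>n$, apply Lemma 8.2 with $\gamma=\Gamma$ to $w_i-w^*\in V_2(\Gamma)$:

$$\|y_i-w^*(t_i)\|^2\le C_1h\sum_{j<i}\|(w_i-w^*)(t_j)\|^2\le C_1h\big(2J_i(w_i)+2X_i\big)\le4C_1hX_i .$$

Thus $X_{i+1}\le(1+4C_1h)X_i$. Since $lh=\Gamma T$, the second bound follows. ∎

### 8.3. Proof of the Result from Section 4: Burgers' Equation

**Proof of Theorem 4.1.** Use the same functions $u^{(k)}$, with source $\mathcal Hu^{(k)}+u^{(k)}u^{(k)}_x$. The Burgers' boundary loss is at least $\|w\|_{\Omega_{*i}}$ and vanishes on $\mathcal F_\Gamma$. These are the only properties of the boundary loss used above, apart from continuity. The interior residual in (12) becomes

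$$\mathcal H(v-z_k)+A_k\,\partial_x\Big(u^*(v-z_k)+\frac{\eta_k}2(v^2-z_k^2)\Big).$$

By condition 1 of Step 2, the added term tends to zero uniformly for bounded $v$. So only the boundedness of $v_{i,k}$ in Step 3 needs a new argument.

Suppose that $s_k=|v_{i,k}|\to\infty$ along a subsequence. Passing to a further subsequence, we may assume

$$v_{i,k}/s_k\to\bar v,\qquad|\bar v|=1,\qquad A_k\eta_ks_k\to\sigma\in[0,\infty].$$

The bound on the loss gives $\bar v(t_{i-1})=0$ and $\bar v=0$ on $\Omega_{*i}$. Divide the bounded interior residual by $s_k$.

If $\sigma<\infty$, we obtain $\mathcal H\bar v+\sigma\bar v\bar v_x=0$ on $\Omega_i$. Multiplying by $\bar v$ and integrating shows that $\bar v=0$ there. If $\sigma=\infty$, we obtain $\bar v\bar v_x=0$, and the boundary condition again gives $\bar v=0$ on $\Omega_i$.

In both cases analyticity contradicts $|\bar v|=1$. So $v_{i,k}$ is bounded, and the rest of Steps 3 and 4 and the proof of Corollary 3.2 apply unchanged. ∎

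## References

[1] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks: a deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations, J. Comput. Phys. 378 (2019) 686–707.

[2] S. Dong, Z. Li, Local extreme learning machines and domain decomposition for solving linear and nonlinear partial differential equations, Comput. Methods Appl. Mech. Engrg. 387 (2021) 114129.

[3] A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. Mahoney, Characterizing possible failure modes in physics-informed neural networks, Adv. Neural Inf. Process. Syst. 34 (2021) 26548–26560.

[4] R. Mattey, S. Ghosh, A physics informed neural network for time-dependent nonlinear and higher order partial differential equations, arXiv:2106.07606.

[5] M. Penwarden, A. D. Jagtap, S. Zhe, G. E. Karniadakis, R. M. Kirby, A unified scalable framework for causal sweeping strategies for physics-informed neural networks (PINNs) and their temporal decompositions, J. Comput. Phys. 493 (2023) 112464.

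[6] S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023) 1–43.

[7] T. De Ryck, A. D. Jagtap, S. Mishra, Error estimates for physics-informed neural networks approximating the Navier–Stokes equations, IMA J. Numer. Anal. 44 (2024) 83–119.

[8] H. Zhang, Y. Chen, E. Vanden-Eijnden, B. Peherstorfer, Sequential-in-time training of nonlinear parametrizations for solving time-dependent partial differential equations, arXiv:2404.01145.

[9] N. Doumèche, Physics-informed machine learning: a mathematical framework with applications to time series forecasting, arXiv:2507.08906.

[10] Y. Qian, Y. Zhang, S. Dong, Error analysis and numerical algorithm for PDE approximation with hidden-layer concatenated physics informed neural networks, arXiv:2406.06350.

[11] N. Ni, S. Dong, Numerical computation of partial differential equations by hidden-layer concatenated extreme learning machine, J. Sci. Comput. 95 (2023) 35.

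[12] C. Fefferman, R. Narasimhan, Bernstein's inequality and the resolution of spaces of analytic functions, Duke Math. J. 81 (1995) 77–98.

[13] J.-P. Françoise, Y. Yomdin, Bernstein inequalities and applications to analytic geometry and differential equations, J. Funct. Anal. 146 (1997) 185–205.

[14] T. L. Lai, C. Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154–166.

[15] R. C. Gunning, H. Rossi, Analytic Functions of Several Complex Variables, Prentice-Hall, 1965.

[16] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.
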